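\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\nukc}{NU$k$C\xspace}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PeqNP}{\mathsf{P}=\mathsf{NP}}

\title{Non-Uniform $k$-Center at Dilation Two:\\ A $\log\log n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Non-Uniform $k$-Center (\nukc) problem asks for a cover of an $n$-point metric space by $k_i$ balls of radius $r_i$, for $1\le i\le t$. For a single radius, a cover can be found efficiently once the radius is doubled, and the factor $2$ is optimal. For arbitrary radii, Blauth and Pr\"u{\ss}ner recently obtained dilation $2+\epsilon$ using $O_\epsilon(k_i)$ balls of each radius, while any fixed dilation below $2$ needs $\Omega(\log n)$ times as many balls unless $\PeqNP$. We determine, up to a constant factor, what happens at dilation exactly $2$. We give a deterministic polynomial time algorithm that exceeds the budgets by a factor of $O(\log\log n)$, and we show that a factor of $\Omega(\log\log n)$ is necessary unless $\PeqNP$. More precisely, the optimal factor is $\Theta(\min\{w,\log\log n\})$ for instances in which at most $w$ distinct radii lie within a factor $2$ of each other. In particular, for geometrically decreasing radii, however many there are, dilation $2$ costs only a constant factor in the budgets. The $O(\log\log n)$ bound extends to outliers and to a constant number of color classes, with all coverage requirements met in full.
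\end{abstract}

\section{Introduction}

In the $k$-center problem, we want to cover a finite metric space $(X,d)$ with $k$ balls of the smallest possible common radius. Its approximability is well understood. There is a $2$-approximation \cite{HS}, and every smaller factor is \textsf{NP}-hard. The factor $2$ can still be achieved if a prescribed number of points may be left uncovered \cite{CGK}. This is the \emph{Robust} $k$-center problem of Charikar et al.\ \cite{CKMN}, and its \emph{Colorful} version \cite{BIPV} has several such coverage requirements.

We ask what it costs to retain the factor $2$ when the balls have different sizes. This generalization is due to Chakrabarty, Goyal and Krishnaswamy \cite{CGK}.

\begin{definition}[\nukc]
An instance $\I=((X,d),(k_1,\ldots,k_t),(r_1,\ldots,r_t))$ consists of a metric space on $n$ points, positive integer budgets $k_i$, and radii $r_1>\cdots>r_t\ge0$. A solution with \emph{dilation} $\alpha$ and \emph{violation} $\beta$ is a cover of $X$ that uses, for each $i$, at most $\beta k_i$ balls of radius $\alpha r_i$ centered in $X$. The instance is \emph{feasible} if it has a solution with $\alpha=\beta=1$.
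\end{definition}

One line of work insists on $\beta=1$ and fixes $t$. Constant dilation was obtained for two radii in \cite{CGK}, for three in \cite{CN,JRSS}, and for four by Inamdar and Varadarajan \cite{IV}, who brought greedy clustering to the problem. Inamdar, Lochet and Panolan \cite{ILP} have since obtained constant dilation for every fixed $t$.

A second line of work allows any number of radii. Here constant dilation is \textsf{NP}-hard with $\beta=1$, but it is possible with $\beta=O(1)$ \cite{CGK}. Blauth, N\"obel and Zenklusen \cite{BNZ} achieved violation $2$ with dilation $15+\epsilon$. Blauth and Pr\"u{\ss}ner \cite{BP} improved this dilation to $8+\epsilon$, and they also achieved dilation $2+\epsilon$ with violation $O_\epsilon(1)$. As they observe, every fixed dilation below $2$ requires violation $\Omega(\log n)$ unless $\PeqNP$, even for one radius. These algorithms pass through a firefighter problem on a tree, and building the tree adds the smaller radii to the larger ones. As a result, they do not reach dilation $2$. To our knowledge, the only bounds on the violation at dilation $2$ were the elementary ones: $O(\log n)$ by set cover rounding, and $t$ by rounding each radius separately.

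\paragraph{Our Results and Techniques.}
Define the \emph{width} of an instance as the largest number of its radii that lie in an interval $[r,2r]$. We show that, unless $\PeqNP$, the best violation achievable in polynomial time at dilation $2$, over instances of width at most $w$, is
\[
\Theta\big(\min\{w,\ \log\log n\}\big).
\]
For unrestricted radii, the optimal violation is therefore $\Theta(\log n)$ at every fixed dilation in $[1,2)$, it is $\Theta(\log\log n)$ at dilation $2$, and it is constant at every fixed dilation above $2$. The upper bound also implies the $(2+\epsilon)$-dilation result of \cite{BP}, since rounding the radii up to powers of $1+\epsilon/2$ makes the width $O(1/\epsilon)$.

Our algorithm does not build a tree. It rests on the fact that a doubled ball contains every ball of at most half its radius that it meets. Suppose that a point is fractionally covered by balls of widely varying radii. Then the smaller of these balls are each contained in the doubles of a constant mass of larger ones. Using a greedy step in the spirit of \cite{CKMN,IV}, followed by derandomized sampling, we absorb most of this smaller mass at all radii simultaneously. What remains is a fractional cover with \emph{half} the budgets, so the step can be repeated at a geometrically decreasing cost. This reduces the problem to \emph{narrow} points, which get a constant part of their coverage from radii in a single interval $[r,2r]$.

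Narrow points are easy to cover with violation $O(w)$. For the other bound, we may assume that the budgets at least double from one radius to the next. After $O(\log\log n)$ steps the budget has grown by a factor of $\log n$, which pays for set cover rounding. Moreover, within $[r,2r]$, a doubled smaller ball can replace an undilated larger one. Hence only $O(\log\log n)$ radii matter for any one point.

The lower bound shows that this phenomenon is inherent. We compose two reductions from Label Cover. The outer one produces a hypergraph vertex cover instance with a gap of $\Omega(t)$, which we spread over $t$ nearly equal radii. The inner one replaces each vertex by a set cover instance, so that the many small balls cannot stand in for the few large ones. The inner gap has to be about $2^t$, and this is affordable for $t$ up to a constant times $\log\log n$.

\section{Definitions, Main Result, and Basic Rounding}

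\subsection{Problem Definitions}

Logarithms are to base $2$, and we assume $n\ge4$. We write $B(p,r)=\{q\in X: d(p,q)\le r\}$. We state our algorithms for feasible instances. To approximate the optimal dilation, one tries all scalings of the radii by the values $d(p,q)/r_i$, as usual.

We refer to the indices $i$ as \emph{levels}, and write $k(J)=\sum_{i\in J}k_i$ for a set $J$ of levels. A \emph{ball of level $i$} is a pair $f=(c,i)$ with $c\in X$. We identify it with the set $B(c,r_i)$, and write $2f=B(c,2r_i)$. For a set $\G$ of balls, $2\G$ denotes the union of the sets $2g$ with $g\in\G$.

A \emph{fractional solution} $x$ assigns a mass $x_f\ge0$ to every ball, and $x(\mathcal A)$ denotes the total mass of a set $\mathcal A$ of balls. We say that $x$ has \emph{load} $\kappa$ if, for every $i$, the balls of level $i$ have total mass at most $\kappa k_i$. Let $\cov_i(x,p)$ be the mass of the balls of level $i$ that contain $p$, and let $\cov(x,p)=\sum_i\cov_i(x,p)$. We call $x$ a \emph{fractional cover} of $P\subseteq X$ if $\cov(x,p)\ge1$ for all $p\in P$.

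\begin{definition}[Narrow Point]
A point $p$ is \emph{narrow} for $x$ if there is an $r\ge0$ such that $\sum_{i:\,r_i\in[r,2r]}\cov_i(x,p)\ge1/3$.
\end{definition}

\begin{definition}[Doubling Instance]
An instance is \emph{doubling} if $k_{i+1}\ge2k_i$ for all $i<t$, and $\sum_ik_i\le4n$.
\end{definition}

In \emph{Colorful} \nukc, we are additionally given weight functions $\omega_1,\ldots,\omega_\chi:X\to\mathbb Z_{\ge0}$ and requirements $m_1,\ldots,m_\chi$. Instead of covering $X$, a solution has to cover a set $Y$ with $\omega_j(Y)\ge m_j$ for every $j$. The case $\chi=1$ is Robust \nukc.

\subsection{Main Algorithm and Lower Bound}

Let $\I$ be a feasible instance. We first make it doubling, using the standard reduction in Appendix~\ref{app:doubling}. This loses a constant factor in the violation, and increases neither the dilation nor the width. In Section~\ref{sec:narrow}, we reduce the task of rounding a fractional cover to that of covering narrow points, at the cost of a polylogarithmic number of additional balls per level. In Section~\ref{sec:cover}, we deal with the narrow points, and with the levels whose budgets are too small to pay for the additional balls. We do this in two ways, and the better of Theorems~\ref{thm:loglog} and~\ref{thm:width} gives the following result.

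\begin{theorem}\label{thm:upper}
There is a deterministic polynomial time algorithm that, given a feasible instance of \nukc of width $w$, finds a solution with dilation $2$ and violation $O(\min\{w,\log\log n\})$.
\end{theorem}

The matching lower bound is proved in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every polynomial time computable positive integer function $w(n)$. Unless $\PeqNP$, no polynomial time algorithm finds, for all sufficiently large $n$ and all feasible $n$-point instances of width at most $w(n)$, a solution with dilation $2$ and violation $c\cdot\min\{w(n),\log\log n\}$.
\end{theorem}

\subsection{Basic Rounding}

We need two standard procedures. The first goes back to Hochbaum and Shmoys \cite{HS}.

\begin{observation}\label{obs:hs}
Let $x$ have load $\kappa$, let $i$ be a level, and let $\theta>0$. In polynomial time, we can cover all points $p$ with $\cov_i(x,p)\ge\theta$ using at most $\kappa k_i/\theta$ balls of radius $2r_i$.
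\end{observation}
\begin{proof}
Take as centers a maximal set of such points with pairwise distances greater than $2r_i$. No ball of level $i$ contains two centers, so there are at most $\kappa k_i/\theta$ of them.
\end{proof}

\begin{observation}\label{obs:sample}
Let $x$ have load $\kappa$, where $\kappa$ is a positive integer, and let $\omega$ be a non-negative weight function on $X$. In polynomial time, we can choose balls from the support of $x$, at most $\kappa k_i$ of each level $i$, that cover weight at least $\sum_p\omega(p)\big(1-e^{-\cov(x,p)}\big)$ without dilation.
\end{observation}
\begin{proof}
Make $\kappa k_i$ independent draws at level $i$. Each draw returns the ball $f$ with probability $x_f/(\kappa k_i)$, and nothing with the remaining probability. A point $p$ is missed with probability at most $e^{-\cov(x,p)}$. Now apply the method of conditional expectations.
\end{proof}

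\section{From Arbitrary Points to Narrow Points}\label{sec:narrow}

Fix a doubling instance and a non-empty set $J$ of levels. In this section, all balls have their level in $J$, and all fractional solutions are supported on such balls. Let $x$ be a fractional cover of $P$ with load $\kappa>0$, and suppose for now that no point of $P$ is narrow for $x$. We show how to halve the load by opening a small set $\G$ of doubled balls.

We say that a ball $g$ \emph{absorbs} a ball $f$ if $f\subseteq2g$. Let $\mathcal A(f)$ be the set of balls that absorb $f$, and call $f$ \emph{exposed} if $x(\mathcal A(f))\ge1/3$.

\begin{lemma}\label{lem:exposed}
For every $p\in P$, the exposed balls containing $p$ have mass at least $1/3$.
\end{lemma}
\begin{proof}
Let $a$ be the smallest level with $\sum_{i\le a}\cov_i(x,p)\ge1/3$, and let $b$ be the largest level with $\sum_{i\ge b}\cov_i(x,p)\ge1/3$. The levels $i<a$ contribute less than $1/3$ to $\cov(x,p)$, and so do the levels $i>b$. Hence $a\le b$, and the levels from $a$ to $b$ contribute more than $1/3$. Since $p$ is not narrow, $r_a>2r_b$.

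Let $f\ni p$ have level $i\ge b$, and let $g\ni p$ have level $j\le a$. Every point of $f$ is within distance $r_j+2r_i\le2r_j$ of the center of $g$, so $g$ absorbs $f$. By the choice of $a$, every such $f$ is exposed. By the choice of $b$, these balls have mass at least $1/3$.
\end{proof}

We build $\G$ in two phases. A ball is \emph{live} if it is exposed and no ball currently in $\G$ absorbs it. The first phase ensures that no single ball has a large effect on any level, so that the sampling in the second phase is concentrated. This is a familiar device in optimization with several submodular objectives; see, e.g., \cite{CVZ}.

\paragraph{Phase 1.}
Let $\gamma=1/(288|J|)$, and start with $\G=\emptyset$. As long as there are a ball $g$ and a level $i$ such that the live balls of level $i$ absorbed by $g$ have mass greater than $\gamma\kappa k_i$, add $g$ to $\G$. Each level $i$ causes at most $1/\gamma$ additions, so this phase adds at most $288|J|^2$ balls.

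\paragraph{Phase 2.}
Add every ball $g$ to $\G$ independently with probability $y_g=\min\{1,8x_g\}$. Let $Y_i$ be the number of balls of level $i$ that are sampled, and let $Z_i$ be the mass of the balls of level $i$ that are still live afterwards.

\begin{lemma}\label{lem:moments}
For every $i\in J$, we have (a) $\E Z_i\le\kappa k_i/12$, and (b) $\operatorname{Var}Z_i\le\gamma(\kappa k_i)^2$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the set of balls of level $i$ that are live after Phase 1. For $f\in\mathcal L$, let $\xi_f$ indicate that no ball of $\mathcal A(f)$ is sampled, so that $Z_i=\sum_{f\in\mathcal L}x_f\xi_f$. If some $g\in\mathcal A(f)$ has $y_g=1$, then $\xi_f=0$. Otherwise, $\E\xi_f\le e^{-8x(\mathcal A(f))}\le e^{-8/3}<1/12$. This proves (a).

For any $f,f'\in\mathcal L$, possibly equal,
\begin{align*}
\operatorname{Cov}(\xi_f,\xi_{f'})
&=\prod_{g\in\mathcal A(f)\cup\mathcal A(f')}(1-y_g)\cdot\Big(1-\prod_{g\in\mathcal A(f)\cap\mathcal A(f')}(1-y_g)\Big)\\
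&\le e^{-y(\mathcal A(f))}\;y\big(\mathcal A(f)\cap\mathcal A(f')\big).
\end{align*}
Since Phase 1 has stopped, each ball $g$ absorbs mass at most $\gamma\kappa k_i$ from $\mathcal L$. Therefore,
\[
\sum_{f'\in\mathcal L}x_{f'}\operatorname{Cov}(\xi_f,\xi_{f'})
\le e^{-y(\mathcal A(f))}\,y(\mathcal A(f))\cdot\gamma\kappa k_i\le\gamma\kappa k_i .
\]
Multiplying by $x_f$ and summing over $f\in\mathcal L$ gives (b).
\end{proof}

\begin{lemma}\label{lem:halve}
In deterministic polynomial time, we can find a set $\G$ with at most $10\kappa k_i+290|J|^2$ balls of each level $i\in J$, and a fractional cover $x'$ of $P\setminus2\G$ with load $\kappa/2$.
\end{lemma}
\begin{proof}
Both $\E Y_i$ and $\operatorname{Var}Y_i$ are at most $8\kappa k_i$. Together with Lemma~\ref{lem:moments}, this shows that
\[
\Phi=\sum_{i\in J}\left(\frac{144\,(Z_i-\E Z_i)^2}{(\kappa k_i)^2}+\frac{(Y_i-\E Y_i)^2}{16|J|\kappa k_i}\right)
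\]
has expectation at most $1$. After expanding the squares, $\Phi$ has polynomially many terms. The expectation of each term, conditioned on any of the sampling decisions, is an explicit product. We can thus find an outcome with $\Phi\le1$ by the method of conditional expectations. For this outcome,
\[
Z_i\le\kappa k_i/6\qquad\text{and}\qquad Y_i\le8\kappa k_i+4\sqrt{|J|\kappa k_i}\le10\kappa k_i+2|J| .
\]
Adding the balls from Phase 1 gives the bound on $\G$.

Let $x'_f=3x_f$ if $f$ is still live, and $x'_f=0$ otherwise. Then $x'$ has load $\kappa/2$. If $p\in P\setminus2\G$, then no ball containing $p$ has been absorbed, so $\cov(x',p)\ge1$ by Lemma~\ref{lem:exposed}.
\end{proof}

We now drop the assumption that there are no narrow points. Iterating Lemma~\ref{lem:halve} yields the main result of this section.

\begin{theorem}\label{thm:narrow}
Consider a doubling instance, and a fractional cover $x$ of $P$ with load $4$ that is supported on a set $J$ of levels. In polynomial time, we can find a set $\G$ of balls and a fractional solution $x^*$, both using only levels in $J$, such that (a) $\G$ has $O\big(k_i+\log^3(2k(J))\big)$ balls of each level $i\in J$, and (b) $x^*$ has load $8$, and every point of $P\setminus2\G$ is narrow for $x^*$.
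\end{theorem}
\begin{proof}
Let $x^0=x$ and $P_0=P$. In step $s\ge0$, we have a fractional cover $x^s$ of $P_s$ with load $4\cdot2^{-s}$. We set aside the points of $P_s$ that are narrow for $x^s$, and apply Lemma~\ref{lem:halve} to the others. This gives a set $\G_s$, and a fractional cover $x^{s+1}$ of the set $P_{s+1}$ of those points that are neither set aside nor in $2\G_s$.

Once $s>\log k(J)+2$, the total mass of $x^s$ is less than $1$, so $P_s$ is empty and we stop. Let $\G=\bigcup_s\G_s$ and $x^*=\sum_sx^s$. The loads sum to at most $8$, and $|J|\le\log(2k(J))$ because the instance is doubling. This gives (a), and the load of $x^*$. Finally, a point that is narrow for some $x^s$ is also narrow for $x^*$.
\end{proof}

\section{Covering the Narrow Points}\label{sec:cover}

Let $\Lambda=\log(8n)$. In a doubling instance, the additive term in Theorem~\ref{thm:narrow} is always $O(\Lambda^3)$.

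\subsection{Arbitrary Radii}

\begin{theorem}\label{thm:loglog}
Given a doubling instance and a fractional cover $x$ of $P$ with load $2$, we can cover $P$ in polynomial time with dilation $2$ and violation $O(\log\log n)$.
\end{theorem}
\begin{proof}
Let $h=\lceil3\log\Lambda\rceil=O(\log\log n)$. If a point gets coverage at least $1/2$ from the levels $i\le h$, then it gets at least $1/(2h)$ from one of them. Observation~\ref{obs:hs} covers all such points with violation $4h$.

The other points of $P$ are fractionally covered by the restriction of $2x$ to the levels $i>h$. We apply Theorem~\ref{thm:narrow} to them. These levels have $k_i\ge2^h\ge\Lambda^3$, so $\G$ has $O(k_i)$ balls of level $i$. It remains to cover the points that are narrow for $x^*$.

Call a level $i$ \emph{cheap} if $i+h\le t$ and $r_i\le2r_{i+h}$. Let $p$ be narrow for $x^*$, as witnessed by the interval $[r,2r]$, and let $b$ be the largest level with $r_b\in[r,2r]$. Every level $i\le b-h$ with $r_i\in[r,2r]$ is cheap, since $r_i\le2r_b\le2r_{i+h}$. Therefore, $p$ gets coverage at least $1/6$ from the levels in $(b-h,b]$, or at least $1/6$ from the cheap levels.

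In the first case, a single level contributes at least $1/(6h)$. Observation~\ref{obs:hs} covers all such points with violation $48h$.

For the points in the second case, we repeatedly apply Observation~\ref{obs:sample} to the restriction of $x^*$ to the cheap levels, giving unit weight to the points that are still uncovered. Each round multiplies their number by at most $e^{-1/6}$. After $O(\log n)$ rounds, they are all covered, by $O(k_i\log n)$ undilated balls of each cheap level $i$. We replace each of these by the concentric ball of radius $2r_{i+h}\ge r_i$, and charge it to level $i+h$. Since $k_{i+h}\ge2^hk_i\ge k_i\log n$, this adds $O(1)$ to the violation.
\end{proof}

For a feasible instance, linear programming gives a fractional cover of $X$ with load $1$. This proves the $O(\log\log n)$ bound of Theorem~\ref{thm:upper}. Because Theorem~\ref{thm:loglog} is relative to the LP, it extends to coverage requirements. We separate the heavily and lightly covered points, as in \cite{IV18}.

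\begin{corollary}
Given a feasible instance of Colorful \nukc with $\chi$ colors, we can find in polynomial time a solution with dilation $2$ and violation $O(\chi+\log\log n)$ that meets every coverage requirement.
\end{corollary}
\begin{proof}
Make the instance doubling. By linear programming, find $x$ with load $1$ such that $\sum_p\omega_j(p)\min\{1,\cov(x,p)\}\ge m_j$ for every $j$. Cover the set $P=\{p:\cov(x,p)\ge1/2\}$ by applying Theorem~\ref{thm:loglog} to $2x$. Then, for each color $j$, apply Observation~\ref{obs:sample} to $2x$ and the restriction of $\omega_j$ to $X\setminus P$. Since $1-e^{-2z}\ge z$ for $0\le z\le1/2$, the total $\omega_j$-weight covered is at least $\omega_j(P)+\sum_{p\notin P}\omega_j(p)\cov(x,p)\ge m_j$.
\end{proof}

\subsection{Radii of Small Width}

To obtain a bound that is independent of $n$, we must treat the small budgets differently. Following \cite{ABZ,BNZ,BP}, we split the levels into three groups. Let $\Lambda'=\log(4\Lambda^3)$, and let
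\[
J_1=\{i:k_i\ge\Lambda^3\},\qquad J_2=\{i:\Lambda'^3\le k_i<\Lambda^3\}.
\]
Let $J_0$ consist of the other levels. As the budgets double, $k(J_2)\le2\Lambda^3$ and $k(J_0)\le2\Lambda'^3=O((\log\log n)^3)$. The levels in $J_0$ are handled by the enumeration of Blauth and Pr\"u{\ss}ner \cite{BP}. We include its proof in Appendix~\ref{app:guess}.

\begin{lemma}\label{lem:guess}
Given a feasible doubling instance, we can find in polynomial time at most $k_i$ balls of radius $2r_i$ for each $i\in J_0$, together with a fractional cover of the remaining points that has load $2$ and is supported on $J_1\cup J_2$.
\end{lemma}

\begin{theorem}\label{thm:width}
Given a feasible doubling instance of width $w$, we can find in polynomial time a solution with dilation $2$ and violation $O(w)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:guess}, and let $x$ be the resulting fractional cover. Each remaining point gets coverage at least $1/2$ from some $J\in\{J_1,J_2\}$, and we assign it to that group. For each non-empty group $J$, apply Theorem~\ref{thm:narrow} to its points and to the restriction of $2x$ to $J$. By the choice of $\Lambda$ and $\Lambda'$, every $i\in J$ has $k_i\ge\log^3(2k(J))$. Thus $\G$ has $O(k_i)$ balls of level $i$. A point that is narrow for $x^*$ gets coverage at least $1/(3w)$ from a single level, so Observation~\ref{obs:hs} covers all such points with violation $24w$.
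\end{proof}

\section{From Label Cover to \nukc}\label{sec:hard}

A \emph{Label Cover} instance consists of a bi-regular bipartite graph with left side $A$, a left alphabet $\Sigma$, a right alphabet $\Gamma$, and a map $\pi:\Sigma\to\Gamma$ for each edge. A labeling of the vertices satisfies an edge if its map takes the left label to the right label. The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{lemma}[\cite{MR,DS}]\label{lem:lc}
There is a constant $C$ with the following property. Given a 3SAT formula of size $N$ and a rational $\delta\in[1/\log N,1)$, we can construct in time $N^{O(1)}$ a Label Cover instance with $|\Sigma|,|\Gamma|\le\exp(C\delta^{-1/12})$, whose value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.
\end{lemma}

Indeed, Moshkovitz and Raz \cite{MR} give soundness $\eta$ with size $N^{1+o(1)}\mathrm{poly}(1/\eta)$ and alphabets of size $\exp(\mathrm{poly}(1/\eta))$. Dinur and Steurer \cite{DS} show that $q$-fold parallel repetition lowers the soundness to $(4\eta)^{q/4}$. The lemma follows by taking $\eta=\delta^{4/q}/4$ for a large constant $q$.

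A \emph{test} is an ordered pair of edges, possibly equal, with a common right endpoint. We write it as $(u,u',\pi,\pi')$, where $u,u'\in A$ are the left endpoints and $\pi,\pi'$ are the two maps. A labeling $\lambda$ that satisfies all edges has $\pi(\lambda(u))=\pi'(\lambda(u'))$ for every test.

\begin{observation}\label{obs:tests}
A uniformly random test has the following properties.
\begin{enumerate}
\item Each of $u,u'$ is uniform in $A$. If $S\subseteq A$ has density $\sigma$, then $\Pr[u,u'\in S]\ge\sigma^2$.
\item Suppose that the value is at most $\delta$, and every $u\in A$ has a list $L(u)\subseteq\Sigma$ of size at most $\ell$. Then $\Pr[\pi(L(u))\cap\pi'(L(u'))\ne\emptyset]\le\ell^2\delta$.
\end{enumerate}
\end{observation}
\begin{proof}
The first property follows from bi-regularity and the Cauchy--Schwarz inequality. For the second, label each $u\in A$ with a random element of $L(u)$. Independently, for each right vertex, choose a random incident edge, with left endpoint $u'$ and map $\pi'$, and use a random element of $\pi'(L(u'))$ as its label. If a list is empty, use an arbitrary label. The expected fraction of satisfied edges is at least $1/\ell^2$ times the probability in question.
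\end{proof}

Fix a formula $\varphi$ of sufficiently large size $N$, and an integer $m\ge2$ such that
\begin{equation}\label{eq:t}
t:=8m\le\tfrac13\log\log N .
\end{equation}
The reduction has two phases, and each applies Lemma~\ref{lem:lc} to $\varphi$ with its own value of $\delta$.

\paragraph{Phase 1.}
We first construct a hypergraph. The construction is essentially that of Dinur, Guruswami and Khot \cite{DGK}. We give the details because its size must be polynomial for non-constant $m$. For $0<p<1$, let $\mu_p$ be the distribution on subsets of $\Sigma$ that includes each element independently with probability $p$. We use the following bound, which is established in the proof of Lemma~2.5 in the arXiv version of \cite{DGKR}.

\begin{lemma}[\cite{DGKR}]\label{lem:intersect}
Let $\zeta=\frac{s-1}{s}-p>0$. If every $s$ members of $\mathcal F\subseteq2^\Sigma$, not necessarily distinct, have at least $\ell$ common elements, then $\mu_p(\mathcal F)\le e^{-2\ell\zeta^2}/(1-e^{-2s\zeta^2})$.
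\end{lemma}

Let $s=2m$ and $\ell_0=8m^3$. Apply Lemma~\ref{lem:lc} with $\delta=1/(8\ell_0^2)$, obtaining an instance with left side $A$ and left alphabet $\Sigma$. The vertex set of the hypergraph is
\[
V=A\times\{0,\ldots,m-1\}^\Sigma .
\]
For a tuple $\mathbf z=(z^1,\ldots,z^s)$ of vectors in $\{0,\ldots,m-1\}^\Sigma$, let $D(\mathbf z)\subseteq\Sigma$ be the set of coordinates at which all of them are non-zero. For every test $(u,u',\pi,\pi')$, and all tuples $\mathbf z,\mathbf z'$ with $\pi(D(\mathbf z))\cap\pi'(D(\mathbf z'))=\emptyset$, we create the hyperedge
\[
\{(u,z^j):1\le j\le s\}\cup\{(u',z'^j):1\le j\le s\}.
\]
Every hyperedge has at most $2s=t/2$ vertices. By \eqref{eq:t}, $|\Sigma|\le\exp(O(\sqrt m))=(\log N)^{o(1)}$. Hence $m^{2s|\Sigma|}=N^{o(1)}$, and the hypergraph has polynomial size.

\begin{lemma}\label{lem:outer}
(a) If $\varphi$ is satisfiable, then some set $V^*\subseteq V$ of size $|V|/m$ meets every hyperedge. (b) If $\varphi$ is unsatisfiable, then every $U\subseteq V$ with $|U|\ge3|V|/4$ contains a hyperedge.
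\end{lemma}
\begin{proof}
For (a), let $\lambda$ satisfy all edges, and let $V^*=\{(u,z):z_{\lambda(u)}=0\}$. A hyperedge that avoids $V^*$ would have $\lambda(u)\in D(\mathbf z)$ and $\lambda(u')\in D(\mathbf z')$. This is impossible, because $\pi(\lambda(u))=\pi'(\lambda(u'))$.

For (b), let $S$ be the set of $u\in A$ such that $(u,z)\in U$ for at least half of the vectors $z$. Then $|S|\ge|A|/2$. For $u\in S$, the supports of these vectors form a family $\mathcal F_u$ with $\mu_p(\mathcal F_u)\ge1/2$, where $p=1-1/m$. With $\zeta=1/(2m)$ and $\ell=\ell_0$, the bound in Lemma~\ref{lem:intersect} is
\[
\frac{e^{-4m}}{1-e^{-1/m}}\le2m\,e^{-4m}<\frac12 .
\]
So there is a tuple $\mathbf z_u$ of $s$ such vectors with $|D(\mathbf z_u)|<\ell_0$. Let $L(u)=D(\mathbf z_u)$ for $u\in S$, and $L(u)=\emptyset$ otherwise. By Observation~\ref{obs:tests}, at least $1/4$ of the tests have both endpoints in $S$, and at most $1/8$ of the tests have intersecting projected lists. Hence some test has both endpoints in $S$ and disjoint projected lists. This test and the tuples $\mathbf z_u,\mathbf z_{u'}$ define a hyperedge inside $U$.
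\end{proof}

\paragraph{Phase 2.}
We now construct an instance $\I$ of \nukc. We make one copy of $V$ for each of $t$ levels, which gives a partite hypergraph of the kind studied in \cite{GSS}. We then replace each vertex by set cover instances in the style of Lund and Yannakakis \cite{LY}.

Let $\ell=2^t\le(\log N)^{1/3}$. Apply Lemma~\ref{lem:lc} with $\delta=1/(16\ell^2)$, obtaining an instance with left side $A'$ and alphabets $\Sigma',\Gamma'$. From now on, all tests belong to this second instance. For a test $\tau=(u,u',\pi,\pi')$ and a set $R\subseteq\Gamma'$, define the subset
\[
Q(\tau,R)=\{(u,a):\pi(a)\in R\}\cup\{(u',a):\pi'(a)\notin R\}
\]
of $A'\times\Sigma'$. We write $[j]=\{1,\ldots,j\}$. The metric space has two kinds of points.

\begin{itemize}
\item A \emph{cell} of level $i\in[t]$ is a tuple $(v,i,j,u)$ with $v\in V$, $j\in[2^i]$ and $u\in A'$. For every $a\in\Sigma'$, the cell contains a point $(v,i,j,u,a)$, called a \emph{hub} of level $i$.
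\item A \emph{client} is specified by a hyperedge $e$, a test $\tau$, and the following data for each $v\in e$: a level $i_v\in[t]$, an index $j_v\in[2^{i_v}]$, and a set $R_v\subseteq\Gamma'$ of size at most $\ell$. The levels $i_v$ are required to be distinct. The client is \emph{adjacent} to the hubs $(v,i_v,j_v,u,a)$ with $v\in e$ and $(u,a)\in Q(\tau,R_v)$.
\end{itemize}
Note that the neighbors of a client lie in at most two cells of each level. The radii and budgets are
\[
r_i=4t-i,\qquad k_i=2^i\,|A'|\,|V|/m\qquad\text{for }i\in[t].
\]
Thus there are exactly $mk_i$ cells of level $i$. We add a last level with $r_{t+1}=0$, whose budget $k_{t+1}$ is the number of hubs. The width of the instance is $t$.

We replace every client by more than $t\sum_{i\le t+1}k_i$ copies with the same neighbors. Each copy is joined to each adjacent hub of level $i$ by an edge of length $r_i$. The distance between two points is the minimum of $9t$ and their shortest path distance in this bipartite graph.

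For a given hyperedge and test, the number of choices of the remaining data is at most
\[
\big(t\,2^t(|\Gamma'|+1)^\ell\big)^{t/2}=\exp\big(O(t\ell(\log N)^{1/12})\big)=N^{o(1)} .
\]
So $\I$ can be constructed in time $N^{O(1)}$, with an exponent that does not depend on $m$.

\begin{observation}\label{obs:metric}
Let $i\in[t]$, and suppose that $B(q,2r_i)$ contains a client copy $p\ne q$. Then either $q$ is a hub adjacent to $p$, or $q$ is a client copy that shares with $p$ an adjacent hub of level at least $i$.
\end{observation}
\begin{proof}
Every edge has length at least $3t$, and $2r_i<9t$. So a shortest path from $q$ to $p$ has one or two edges. A path with two edges passes through a hub of some level $i'$. Its length is $2r_{i'}\le2r_i$, so $i'\ge i$.
\end{proof}

\begin{lemma}\label{lem:gap}
(a) If $\varphi$ is satisfiable, then $\I$ is feasible. (b) If $\varphi$ is unsatisfiable, then $\I$ has no solution with dilation $2$ and violation $m/160$.
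\end{lemma}
\begin{proof}
We begin with (a). Let $V^*$ be given by Lemma~\ref{lem:outer}, and let $\lambda$ satisfy all edges of the second Label Cover instance. Open a ball of radius $r_i$ at every hub $(v,i,j,u,\lambda(u))$ with $v\in V^*$. This uses exactly $k_i$ balls of level $i$. The hyperedge of any client contains some $v\in V^*$, and $Q(\tau,R_v)$ contains $(u,\lambda(u))$ or $(u',\lambda(u'))$. Hence all client copies are covered. The balls of radius $0$ cover the hubs.

For (b), suppose that there is a solution with dilation $2$ and violation $\beta=m/160$. We will find a point that it does not cover.

The \emph{list} $L(v,i,j,u)$ of a cell is the set of labels $a$ such that a ball of positive radius is centered at the hub $(v,i,j,u,a)$. A cell of level $i$ is \emph{bad} if its list has more than $\ell$ labels, or if a ball of some level $i'\le i$ is centered at a client copy with a neighbor in the cell. The number of bad cells of level $i$ is at most
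\[
\frac{\beta}{\ell}\sum_{i'\le t}k_{i'}+2\beta\sum_{i'\le i}k_{i'}\le\frac{2\beta k_t}{2^t}+4\beta k_i\le5\beta k_i=\frac{mk_i}{32}.
\]
That is, at most $1/32$ of the cells of each level are bad.

Say that a test $(u,u',\pi,\pi')$ is \emph{blocked} at $(v,i,j)$ if one of the cells $(v,i,j,u)$ and $(v,i,j,u')$ is bad, or if
\[
\pi(L(v,i,j,u))\cap\pi'(L(v,i,j,u'))\ne\emptyset .
\]
Choose $v\in V$, $i\in[t]$, then $j\in[2^i]$, and a test, all uniformly at random. For each $(v,i,j)$, apply Observation~\ref{obs:tests} with the lists of the bad cells replaced by $\emptyset$. It follows that the test is blocked with probability at most $2/32+\ell^2\delta=1/8$. We can therefore fix one test $\tau=(u,u',\pi,\pi')$ that is blocked with probability at most $1/8$ over the choice of $(v,i,j)$.

Call $(v,i)$ \emph{free} if there is a $j$ such that $\tau$ is not blocked at $(v,i,j)$. At most $1/8$ of the pairs $(v,i)$ are not free. Let $U$ be the set of $v\in V$ such that $(v,i)$ is free for at least $t/2$ levels $i$. By Markov's inequality, $|U|\ge3|V|/4$, so $U$ contains a hyperedge $e$ by Lemma~\ref{lem:outer}. Since $|e|\le t/2$, we can greedily choose distinct levels $i_v$, and indices $j_v$, such that $\tau$ is not blocked at $(v,i_v,j_v)$ for any $v\in e$. Let
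\[
R_v=\pi'(L(v,i_v,j_v,u')).
\]
This set has size at most $\ell$, because the cell is not bad. These data specify a client.

The client has more copies than the solution has balls, so some copy $p$ is not a center. Then $p$ is covered by a ball $B(q,2r_i)$ of some level $i\le t$, with $q\ne p$. We consider the two cases of Observation~\ref{obs:metric}.

Suppose that $q$ is a hub adjacent to $p$. Its label $a$ belongs to the list of its cell. If $q=(v,i_v,j_v,u,a)$ with $\pi(a)\in R_v$, then the two projected lists intersect, and $\tau$ is blocked at $(v,i_v,j_v)$. Otherwise, $q=(v,i_v,j_v,u',a)$ with $\pi'(a)\notin R_v$, which contradicts the definition of $R_v$.

Suppose instead that $q$ is a client copy sharing with $p$ a hub of level at least $i$. Then the cell of this hub is bad, so again $\tau$ is blocked at $(v,i_v,j_v)$ for some $v\in e$. Every case contradicts the choice of the client.
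\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=1/5000$, and suppose that the algorithm exists. Choose an integer $C'$ such that the construction has at most $n=N^{C'}$ points for every $m$ satisfying \eqref{eq:t}. Let $\beta=c\min\{w(n),\log\log n\}$. We have $\beta\ge1$, since the algorithm must open a ball on a feasible instance with one radius and budget $1$.

Pick an integer $m$ with $160\beta\le m\le162\beta$. Then $t=8m\le0.26\min\{w(n),\log\log n\}$. As $\log\log n=\log\log N+O(1)$, condition \eqref{eq:t} holds for large $N$, and the width is at most $w(n)$. Add further copies of a client until there are exactly $n$ points. By Lemma~\ref{lem:gap}, the algorithm returns a solution with dilation $2$ and violation $\beta$ if and only if $\varphi$ is satisfiable.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:gap}(b) only uses that, for every $i$, the first $i$ levels together have at most $\beta\sum_{i'\le i}k_{i'}$ balls. So Theorem~\ref{thm:lower} also holds for the cumulative budgets of Smooth \nukc \cite{BNZ,BP}. Furthermore, all distances are integers and $r_i<4t$, so Lemma~\ref{lem:gap}(b) remains true at dilation $2+1/(4t)$.
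\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABZ} D.~Adjiashvili, A.~Baggio, and R.~Zenklusen. Firefighting on trees beyond integrality gaps. \emph{ACM Trans.\ Algorithms}, 15(2), 2019.
\bibitem{BIPV} S.~Bandyapadhyay, T.~Inamdar, S.~Pai, and K.~Varadarajan. A constant approximation for colorful $k$-center. In \emph{ESA}, 2019.
\bibitem{BNZ} J.~Blauth, C.~N\"obel, and R.~Zenklusen. Toward optimal approximations for resource-minimization for fire containment on trees and non-uniform $k$-center. arXiv:2512.17049, 2025.
\bibitem{BP} J.~Blauth and S.~Pr\"u{\ss}ner. Nearly optimal dilation for non-uniform $k$-center with constant-factor budget violation. arXiv:2611.17100, 2026.
\bibitem{CGK} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. \emph{ACM Trans.\ Algorithms}, 16(4), 2020.
\bibitem{CN} D.~Chakrabarty and M.~Negahbani. Robust $k$-center with two types of radii. In \emph{IPCO}, 2021.
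\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.
\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.
\bibitem{DGK} I.~Dinur, V.~Guruswami, and S.~Khot. Vertex cover on $k$-uniform hypergraphs is hard to approximate within factor $(k-3-\epsilon)$. ECCC TR02-027, 2002.
\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J.\ Comput.}, 34(5), 2005. arXiv:cs/0304026.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{GSS} V.~Guruswami, S.~Sachdeva, and R.~Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. \emph{SIAM J.\ Discrete Math.}, 29(1), 2015.
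\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys. A best possible heuristic for the $k$-center problem. \emph{Math.\ Oper.\ Res.}, 10(2), 1985.
\bibitem{ILP} T.~Inamdar, W.~Lochet, and F.~Panolan, 2026. Result as reported in \cite[Section~1.3]{BP}, reference [ILP26] there.
\bibitem{IV18} T.~Inamdar and K.~Varadarajan. On partial covering for geometric set systems. In \emph{SoCG}, 2018.
\bibitem{IV} T.~Inamdar and K.~Varadarajan. Non-uniform $k$-center and greedy clustering. In \emph{SWAT}, 2022. arXiv:2111.06362.
\bibitem{JRSS} X.~Jia, L.~Rohwedder, K.~Sheth, and O.~Svensson. Towards non-uniform $k$-center with constant types of radii. In \emph{SOSA}, 2022.
\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J.\ ACM}, 41(5), 1994.
\bibitem{MR} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J.\ ACM}, 57(5), 2010.
\end{thebibliography}

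\appendix

\section{From \nukc to Doubling \nukc}\label{app:doubling}

The following reduction is essentially the one in \cite{ABZ,CGK}. It applies equally to Colorful \nukc. We assume that $k=\sum_ik_i<n$, since otherwise we can open a ball at every point.

\begin{lemma}
Given $\I$, we can construct in polynomial time a doubling instance $\I'$ on the same metric space, using a subset of the radii, such that (a) if $\I$ is feasible, then so is $\I'$, and (b) a solution to $\I'$ with violation $\beta$ yields a solution to $\I$ with the same dilation and violation $\lceil4\beta\rceil$.
\end{lemma}
\begin{proof}
List the radii with their multiplicities as $\rho_1\ge\cdots\ge\rho_k$. For each distinct value among the $\rho_{2^h}$ with $0\le h\le\log k$, take the largest $h$ that attains it, and create a level with radius $\rho_{2^h}$ and budget $2^{h+1}$. The budgets are distinct powers of $2$, and their sum is at most $4k$.

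For (a), enlarge each ball of rank $j\in[2^h,2^{h+1})$ to radius $\rho_{2^h}$. A level with budget $2^{h+1}$ receives only balls of rank less than $2^{h+1}$. For (b), distribute the balls of that level evenly among the ranks in $(2^{h-1},2^h]$, all of which have radius at least $\rho_{2^h}$. These sets of ranks are disjoint, and each rank receives at most $\lceil4\beta\rceil$ balls.
\end{proof}

\section{Guessing the Largest Balls}\label{app:guess}

\begin{proof}[Proof of Lemma~\ref{lem:guess}, following \cite{BP}]
Let $M=k(J_0)$. We search a tree. Each node consists of at most $k_i$ opened balls of radius $2r_i$ for each $i\in J_0$, and the root has no balls. Let $P$ be the set of points left uncovered at a node. By linear programming, we check whether some $x$ with load $1$, supported on $J_1\cup J_2$, has $\cov(x,p)\ge1/2$ for all $p\in P$. If so, we return the opened balls and $2x$. If $M=0$, this check succeeds at the root.

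Otherwise, LP duality gives a probability distribution $\mu$ on $P$ such that $\sum_p\mu(p)\cov(x,p)<1/2$ for every $x$ with load $1$ that is supported on $J_1\cup J_2$. Call a ball \emph{heavy} if its level is in $J_0$ and its $\mu$-measure is at least $1/(2M)$. For any family of heavy balls, some point of $P$ lies in at least a $1/(2M)$ fraction of them. So the greedy algorithm finds a set $H\subseteq P$ of size $O(M\log n)$ that meets all heavy balls. For every $q\in H$, and every $i\in J_0$ whose budget is not exhausted, we create a child by opening $B(q,2r_i)$. The tree has depth at most $M=O((\log\log n)^3)$ and polylogarithmic degree, so it has $n^{o(1)}$ nodes.

It remains to show that the check succeeds at some node. Fix a feasible solution. Call a node \emph{consistent} if its opened balls can be matched to distinct balls of this solution, preserving levels, so that each opened ball contains its partner. The root is consistent. Suppose that the check fails at a consistent node. The balls of the solution with levels in $J_1\cup J_2$ cover $\mu$-measure less than $1/2$, so one of its balls $f$, of some level $i\in J_0$, is heavy. This ball meets $P$, so it is unmatched, and the budget of level $i$ is not exhausted. For $q\in H\cap f$ we have $f\subseteq B(q,2r_i)$, and the corresponding child is consistent. Since the tree is finite, the check succeeds at some consistent node.
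\end{proof}

\end{document}
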